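# Price-Adaptive BR-DRO: Minimax Rates for Bitrate-Constrained Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitrate-Constrained DRO (BR-DRO) protects a model against unknown group shifts by training it against an adversary that stays within a KL budget $\gamma$ of a prior over re-weightings. For groups of mass $\alpha$, $d$ parameters and $n$ samples, the known bound on its excess worst-case risk has order $\alpha^{-1}\sqrt{(\gamma+d\log n)/n}$. We determine the minimax rate up to universal constants. The factor $\alpha^{-1}$ improves to $\alpha^{-1/2}$, the factor $\log n$ disappears, and $\gamma$ is replaced by an *effective bitrate*. This quantity is set by the *price* of a bit, the derivative of the optimal worst-case risk with respect to the budget. It never exceeds $\gamma$. If doubling the budget changes the optimal risk by a constant, the leading term of the rate is only logarithmic in $\gamma$. Our estimator attains the rate without knowing the price, and a matching lower bound shows that every term is necessary, including the logarithms.

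## 1 Introduction

A model with low average loss can still fail on a small sub-population, and the failure becomes visible when that sub-population is more common at test time. Distributionally robust optimization (DRO) guards against this by letting an adversary re-weight the training distribution. An unrestricted adversary, as in conditional value at risk (CVaR) DRO, can concentrate on mislabeled points (Hu et al., 2018). An adversary restricted to annotated groups needs the annotations (Sagawa et al., 2020).

Setlur et al. (2023) proposed BR-DRO as a middle course. Its adversary plays a distribution over re-weighting functions whose KL divergence from a prior is at most $\gamma$. Their main theorem (Theorem 5.1 in their paper) concerns an $L$-Lipschitz loss with values in $[0,M]$. With probability $1-\delta$, it bounds the excess worst-case risk by a constant times

$$
\frac{M}{\alpha}\sqrt{\frac{\gamma+\log(1/\delta)+(d+1)\log(L^2n/\gamma)+\log n}{2n-1}}. \tag{1}
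$$

This charges for the adversary's whole budget, as does any analysis based on uniform convergence over its class. *How much of the budget does the learner really have to pay for?*

The answer depends on how useful the budget is to the adversary. Bits spent on fitting sampling noise cannot also be spent on locating groups with high population loss. We measure this trade-off by the price $\lambda$, the slope of the optimal worst-case risk as a function of $\gamma$.

Our main result is that the minimax excess worst-case risk, over problems with price at least $\lambda$, has order

$$
M\min\left\{1,\sqrt{\frac{d\log(eB)+\log(1/\delta)+\Gamma(\lambda)}{\alpha n}}\right\},
\qquad
\Gamma(\lambda)=\min\left\{\gamma,\ d\log\Big(1+\frac{M}{\lambda d}\Big)+\frac{M^2}{\lambda^2\alpha n}\right\}. \tag{2}
$$

Here $B=\max\{1,LD/M\}$, the parameter set has radius $D$, and $\Gamma(0)=\gamma$. We prove that: (i) one estimator attains Equation 2 at every price, including zero; (ii) the original BR-DRO predictor attains it up to a term $d\log(1+\alpha n/d)$ under the root; and (iii) no learner does better, under mild restrictions on the parameter ranges.

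## 2 Related Work

**Generalization for CVaR and divergence balls.** When the adversary may use any bounded density ratio, the worst-case risk depends only on the law of the loss. Bounds with effective sample size $\alpha n$ are known there (Brown, 2007; Mhammedi et al., 2020). Duchi & Namkoong (2021) and Aigner-Horev et al. (2026) give upper and lower bounds for Cressie–Read balls. The BR-DRO risk also depends on how the loss correlates with the adversary's functions, so these results do not apply to it.

**Restricted adversaries.** Apart from Equation 1, the closest bound is that of Agarwal & Zhang (2022). For a finite class $\mathcal W$ of density ratios bounded by $1/\alpha$, their DRO guarantee has order $\sqrt{(d\log n+\log|\mathcal W|)/(\alpha n)}$. They suspect that the term $\log|\mathcal W|$ cannot be avoided. Our lower bound at price zero confirms this for the DRO objective, while our upper bound goes below the complexity of the class at positive prices. We also allow infinite classes of weights whose means are unknown. Atbir et al. (2025) prove PAC-Bayes bounds for divergence-constrained re-weightings of a known partition.

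**Gibbs posteriors and regularized games.** A single Gibbs posterior at inverse temperature $\beta$ has a generalization gap of order $\beta/n$, up to $n^{-1/2}$ fluctuations, whatever the prior. See Catoni (2007) and Lever et al. (2013) for localized priors, and Kuzborskij et al. (2019) and Rivasplata et al. (2020) for later bounds. This known effect is the origin of the last term of $\Gamma$, and we borrow the use of population Gibbs measures as priors. Curvature in the maximizing player has also been exploited in smooth minimax problems (Zhang et al., 2022) and KL-regularized games (Zhang et al., 2026). In our problem the temperature is an unknown Lagrange multiplier and the Gibbs measure changes with the learner. We find the exact cost of both.

**Proof techniques.** We combine PAC-Bayes bounds with chaining, an idea of Audibert & Bousquet (2007). We absorb variance terms into a negative offset, in the spirit of Liang et al. (2015). The lower bound applies standard testing arguments (Tsybakov, 2009) to a new construction.

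## 3 Preliminaries

**Notation.** We observe $n$ i.i.d. examples from a distribution $P$ on $\mathcal Z$, and write $Pf$ and $\hat Pf$ for population and sample means. The parameter set $\Theta\subset\mathbb R^d$ lies in a Euclidean ball of radius $D$. The loss $l_\theta(z)\in[0,M]$ is measurable in $z$ and $L$-Lipschitz in $\theta$. No convexity is needed. We fix $\alpha\in(0,1]$, $\gamma>0$ and $\delta\in(0,1)$, use natural logarithms, and set $1/0=\infty$. With $B$ and $\Gamma$ as in Equation 2, let

$$
K=d\log(eB)+\log(1/\delta),\qquad \psi(\lambda)=d\log\Big(1+\frac{M}{\lambda d}\Big).
$$

**Bitrate-Constrained CVaR DRO (Setlur et al., 2023).** Let $\pi$ be a data-independent prior on a family of functions $w:\mathcal Z\to[0,1]$, with $(w,z)\mapsto w(z)$ jointly measurable. For a distribution $\rho$ on this family, let $w_\rho=\mathbb E_{w\sim\rho}[w]$. The adversary's class is $\mathcal W(\gamma)=\{w_\rho:\mathrm{KL}(\rho\|\pi)\le\gamma\}$. Define

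$$
R(\theta,\eta,w)=\eta+\frac1\alpha P[(l_\theta-\eta)w],\qquad
V(\theta,\eta)=\sup_{w\in\mathcal W(\gamma)}R(\theta,\eta,w),\qquad
\mathcal L^*(\gamma)=\inf_{\theta\in\Theta,\ \eta\in[0,M]}V(\theta,\eta).
$$

For every real threshold $\eta$, the worst-case risk $V(\theta,\eta)$ bounds the mean loss on each group of probability $\alpha$ whose indicator lies in $\mathcal W(\gamma)$. We write $\hat V$ for $V$ with $\hat P$ in place of $P$. Equation 1 bounds $V-\mathcal L^*(\gamma)$ at a minimizer of $\hat V$.

**Assumption 3.1 (non-degeneracy).** $\inf_{w\in\mathcal W(\gamma)}Pw\le\alpha$.

We assume this throughout. Without it, $V(\theta,\eta)\to-\infty$ as $\eta\to\infty$ and the BR-DRO objective is not finite. It implies $0\le\mathcal L^*(\gamma)\le V(\theta,M)\le M$.

**Range of the threshold.** Setlur et al. define their objective over $\eta\in\mathbb R$ and prove their bound over $\eta\in[0,M]$. Our benchmark follows their proof, and estimators may report any real threshold. The benchmark over $\mathbb R$ is also covered whenever $\mathcal W(\gamma)$ contains one weight of mean at most $\alpha/2$ and one of mean at least $2\alpha$. Indeed, then $V>M$ for $\eta\notin[-M,2M]$, so it suffices to add $M$ to the loss and replace $M$ by $3M$.

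**Dual form.** Lemma A.1 gives $V(\theta,\eta)=\inf_{\lambda>0}G(\theta,\eta,\lambda)$, where

$$
\begin{aligned}
G(\theta,\eta,\lambda)&=\max_\rho\big\{R(\theta,\eta,w_\rho)+\lambda(\gamma-\mathrm{KL}(\rho\|\pi))\big\}\\
&=\eta+\lambda\gamma+\lambda\log\mathbb E_{w\sim\pi}\exp\Big(\frac{P[(l_\theta-\eta)w]}{\lambda\alpha}\Big).
\end{aligned} \tag{3}
$$

The same relation holds between $\hat V$ and the sample version $\hat G$. As an infimum of increasing affine functions of the budget, $\mathcal L^*$ is concave and nondecreasing on $(0,\infty)$.

## 4 Price-Adaptive BR-DRO

We first describe two reasons why Equation 1 is not the optimal rate, and then give an objective that addresses both.

**Can the adversary overfit with its whole budget?** Heuristically, spending $g$ bits on noise gains the adversary about $M\sqrt{g/(\alpha n)}$ on the sample. If each bit is worth $\lambda$ in population, it also loses at least $\lambda g$. The trade is profitable only for $g\lesssim M^2/(\lambda^2\alpha n)$. This motivates the following definition.

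**Definition 4.1 (price).** The price $\lambda^*\in[0,\infty)$ is the left derivative of $\mathcal L^*$ at $\gamma$.

By concavity, for every $\gamma'>\gamma$,

$$
\lambda^*\ge\frac{\mathcal L^*(\gamma')-\mathcal L^*(\gamma)}{\gamma'-\gamma}. \tag{4}
$$

So the price is positive whenever the constraint makes the optimal value less pessimistic than some larger budget would. This is the situation that BR-DRO was designed for.

**The empirical threshold is too low.** Let $\alpha\le1/2$ and $\gamma\ge\log2$, and let $\pi$ be uniform on the constants $0$ and $1$. Let the loss be $0$ or $M$ with equal probability, whatever $\theta$ is. Then $V(\theta,\eta)=\eta+(M/2-\eta)_+/\alpha$, and $\hat V$ is minimized at $\eta=\hat Pl$. The excess risk of this threshold is at least $(1/\alpha-1)(M/2-\hat Pl)_+$, which has order $M/(\alpha\sqrt n)$ with constant probability. To improve the factor $1/\alpha$ we must therefore change the threshold. Raising it is cheap, since

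$$
V(\theta,\eta+s)\le V(\theta,\eta)+s\qquad(s\ge0). \tag{5}
$$

**Objective.** Define a margin and a penalized objective by

$$
\sigma(\lambda)=100M\sqrt{\frac{K+\min\{\gamma,\psi(\lambda)\}}{\alpha n}},\qquad
U(\theta,\eta,\lambda)=\hat G(\theta,\eta,\lambda)+2\sigma(\lambda). \tag{6}
$$

Price-adaptive BR-DRO minimizes $U$, to within $M/n$, over $\theta\in\Theta$, $\eta\in[0,M]$ and $\lambda>0$ with $\sigma(\lambda)\le M$. If the resulting triple has $U\le M$, it returns $(\hat\theta,\hat\eta)=(\theta,\eta+\sigma(\lambda))$. Otherwise, or if no triple is feasible, it returns an arbitrary $\hat\theta$ and $\hat\eta=M$. The penalty favors learners against which the adversary's best response is stable. The procedure does not use $\lambda^*$.

## 5 Theoretical Analysis

We give an upper bound for price-adaptive BR-DRO, then one for the original predictor, and finally a lower bound for all learners. The proofs are in Appendix A. We have not optimized the constants.

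**Upper bound at every price.**

**Theorem 5.1 (price-adaptive generalization).** *With probability at least $1-\delta$, price-adaptive BR-DRO satisfies*

$$
V(\hat\theta,\hat\eta)\le\mathcal L^*(\gamma)+M\min\left\{1,\ 415\sqrt{\frac{K+\Gamma(\lambda^*)}{\alpha n}}\right\}.
$$

Since $\Gamma\le\gamma$, this improves Equation 1 by a factor $\sqrt\alpha$ and removes its $\log n$ terms, with no condition on the price. A positive price gives more. Suppose that $\mathcal L^*(2\gamma)-\mathcal L^*(\gamma)\ge\Delta M$ for some $\Delta>0$. Equation 4 gives $\lambda^*\ge\Delta M/\gamma$, so the excess risk is at most a constant times

$$
M\sqrt{\frac{K+d\log(1+\gamma/(\Delta d))}{\alpha n}}+\frac{M\gamma}{\Delta\alpha n}.
$$

For constant $\Delta$ and target error $\epsilon M$, the part of the sample size that is linear in $\gamma$ falls from $\gamma/(\alpha^2\epsilon^2)$ to $\gamma/(\alpha\epsilon)$. This matters most when the adversary is much richer than the learner.

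**The original predictor.** Most of the gain is available without changing the training objective. Let $(\theta_n,\eta_n)$ minimize $\hat V$ over $\Theta\times[0,M]$ to within $M/n$. Put $\psi_n=d\log(1+\alpha n/d)$ and

$$
\sigma_n=100M\sqrt{\frac{K+\min\{\gamma,\psi_n\}}{\alpha n}},\qquad
\Gamma_n=\min\Big\{\gamma,\ \psi_n+\frac{M^2}{(\lambda^*)^2\alpha n}\Big\}.
$$

**Theorem 5.2 (plug-in predictor).** *If $\alpha n\ge64(K+\Gamma_n)$, then with probability at least $1-\delta$,*

$$
V(\theta_n,\eta_n+\sigma_n)\le\mathcal L^*(\gamma)+215M\sqrt{\frac{K+\Gamma_n}{\alpha n}}.
$$

**A matching lower bound.** The next result holds even if the learner is told the lower bound on the price and is given the best threshold for free.

**Theorem 5.3 (minimax lower bound).** *There is a universal $c>0$ with the following property. Let $n,d\ge1$, $\alpha\le1/2$, $\delta\le1/8$, $LD\ge M$ and $0\le\lambda\le M/(4\gamma+4)$. Let $\Theta$ be the ball of radius $D$. There exist a loss, a prior on group indicators, and a finite family $\mathcal P$ of distributions such that:*

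1. *under every $P\in\mathcal P$, each group has probability $\alpha$ and $\lambda^*\ge\lambda$;*
2. *for every possibly randomized learner $\hat\theta\in\Theta$, there is $P\in\mathcal P$ under which, with probability greater than $\delta$,*

$$
\inf_{\eta\in\mathbb R}V(\hat\theta,\eta)\ge\mathcal L^*(\gamma)+cM\min\left\{1,\sqrt{\frac{K+\Gamma(\lambda)}{\alpha n}}\right\}.
$$

Because $\Gamma$ is nonincreasing, Theorems 5.1 and 5.3 together show that Equation 2 is the minimax rate in this range. The restriction on $\lambda$ is natural. If Assumption 3.1 also holds at budget $\gamma/2$, then concavity forces $\lambda^*\le2M/\gamma$.

The two price-dependent terms have different causes. The term $M^2/(\lambda^2\alpha n)$ is the cost of detecting whether some cheaply described group has high loss. The term $\psi(\lambda)$ arises because nearby learners can have different worst groups, whose risks must be estimated separately.

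## 6 Conclusion

We determined the minimax excess worst-case risk of bitrate-constrained CVaR DRO. The effective sample size is $\alpha n$, and the adversary contributes the effective bitrate $\Gamma(\lambda^*)$. A budget that the adversary has no use for can cost its full size in estimation error. A budget that it needs for finding real groups costs only a logarithm in the leading term.

**Limitations.** Our results are statistical, and we do not give an efficient solver for Equation 6, which can be nonconvex. The lower bound is a worst case over priors and Lipschitz losses, for learners with values in $\Theta$. Particular priors or convex losses may admit faster rates. We do not show that $\psi_n$ is necessary in Theorem 5.2.

## Appendix A: Omitted Proofs

We begin with two lemmas used throughout, and then prove the three theorems in order. Dividing the loss, $L$, $\eta$ and $\lambda$ by $M$, we assume that $M=1$. We write $m=\alpha n$ and $\mathcal F=\{l_\theta-\eta:\theta\in\Theta,\ \eta\in[0,1]\}$. Note that $K\ge d\ge1$.

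For $r\in(0,1]$, combine an $r/(2L)$-net of $\Theta$ with an $r/2$-net of $[0,1]$. By the volumetric bound, $\mathcal F$ contains a sup-norm $r$-net of size at most

$$
(1+4LD/r)^d\lceil1/r\rceil\le(5B/r)^{2d}. \tag{7}
$$

We also use the fact that $\mathrm{KL}(\rho\|\nu)\le\mathrm{KL}(\rho\|\nu')+\log N$ when $\nu$ is a uniform mixture of $N$ distributions that include $\nu'$.

**Lemma A.1 (Donsker–Varadhan formula and KL duality; Catoni, 2007; Ahmadi-Javid, 2012).** *For a probability measure $\nu$, a bounded measurable $F$ and $g>0$,*

$$
\log\mathbb E_\nu e^F=\max_\rho\{\mathbb E_\rho F-\mathrm{KL}(\rho\|\nu)\},\qquad
\sup_{\mathrm{KL}(\rho\|\nu)\le g}\mathbb E_\rho F=\inf_{\lambda>0}\{\lambda g+\lambda\log\mathbb E_\nu e^{F/\lambda}\}.
$$

*The maximum is attained at $d\rho\propto e^F d\nu$.*

**Lemma A.2 (offset PAC-Bayes bound).** *Fix $t\in(0,1]$, $\delta'\in(0,1)$ and a distribution $\nu$ over weights, which may depend on $P$ but not on the sample. With probability at least $1-\delta'$, for all $f\in\mathcal F$ and all $\rho$,*

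$$
(P-\hat P)[fw_\rho]\le3t\,Pw_\rho+\frac{3}{tn}\Big(\mathrm{KL}(\rho\|\nu)+14d\log(eB)+\log\frac1{\delta'}\Big).
$$

*Proof.* For $k\ge1$, let $f_k$ be a nearest point to $f$ in a fixed $2^{-k}$-net, and let $f_0=0$. Then $\|f_k-f_{k-1}\|_\infty\le3\cdot2^{-k}$. Hence $f=3\sum_{k\ge1}2^{-k}u_k$ uniformly, where $u_k$ belongs to a fixed set $\mathcal U_k$ of functions bounded by $1$ in absolute value. By Equation 7, $|\mathcal U_k|\le(5B2^k)^{4d}$.

Fix $u\in\mathcal U_k$ and a weight $w$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and $(uw)^2\le w$, we have $Pe^{-tuw}\le\exp(-tP[uw]+t^2Pw)$. Therefore

$$
\Xi=\sum_{k\ge1}\frac{2^{-k}}{|\mathcal U_k|}\sum_{u\in\mathcal U_k}\mathbb E_{w\sim\nu}\exp\big(tn(P-\hat P)[uw]-nt^2Pw\big)
$$

has expectation at most $1$. By Markov's inequality, $\Xi\le1/\delta'$ with probability at least $1-\delta'$. On this event, Lemma A.1 gives, for all $k$, $u\in\mathcal U_k$ and $\rho$,

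$$
tn(P-\hat P)[uw_\rho]\le nt^2Pw_\rho+\mathrm{KL}(\rho\|\nu)+\log(2^k|\mathcal U_k|/\delta').
$$

Take $u=u_k$, multiply by $3\cdot2^{-k}/(tn)$ and sum over $k$. The claim follows from

$$
\sum_{k\ge1}2^{-k}\log(2^k|\mathcal U_k|)\le2\log2+4d\log(20B)\le14d\log(eB).\qquad\blacksquare
$$

### A.1 Proof of Theorem 5.1

The proof has two parts.

- Lemma A.3 shows that $U$ bounds the true risk of every candidate, once its threshold is raised.
- Lemma A.4 shows that $\hat G$ is small at one fixed, nearly optimal candidate.

**Intuition.** The first part needs concentration only at the adversary's population best responses. These are Gibbs measures, and they have a small cover in KL divergence. Both their variance and their divergence from the cover are bounded by multiples of their mean $Pw$, which may be much larger than $\alpha$. Raising the threshold by $s$ subtracts $sPw/\alpha$ from the risk and cancels both terms.

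**Lemma A.3 (certificate).** *With probability at least $1-\delta/2$, for all $\theta\in\Theta$, $\eta\in[0,1]$ and $\lambda>0$ with $\sigma(\lambda)\le1$,*

$$
V(\theta,\eta+\sigma(\lambda))\le U(\theta,\eta,\lambda).
$$

*Proof.* **Step 1: the prior $\pi$.** Let $t_0=\sqrt{(K+\gamma)/m}$. If $t_0\le1$, apply Lemma A.2 with $(\nu,t,\delta')=(\pi,t_0,\delta/4)$. For all $f\in\mathcal F$ and $w\in\mathcal W(\gamma)$, it gives

$$
(P-\hat P)[fw]\le3t_0Pw+48\alpha t_0.
$$

So $P[(f-s)w]\le\hat P[fw]+\alpha s$ for every $s\ge48t_0$. Taking suprema over $w$, we get for all $\theta$ and $\eta\in[0,1]$

$$
V(\theta,\eta+s)\le\hat V(\theta,\eta)+2s\qquad(s\ge48t_0). \tag{8}
$$

**Step 2: covering the best responses.** For $j\ge1$, let $K_j=K+dj$, $t_j=\sqrt{K_j/m}$ and $s_j=70t_j$. Consider only those $j$ with $s_j\le1$. For a bounded function $u$ on $\mathcal Z$, define

$$
Z_u=\mathbb E_{w\sim\pi}e^{P[uw]/\alpha},\qquad d\rho_u(w)=Z_u^{-1}e^{P[uw]/\alpha}\,d\pi(w).
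$$

We cover the functions $u=\beta(f-s_j)$ with $f\in\mathcal F$ and $0<\beta\le de^j$. Round $f$ to a point $f'$ of an $(e^{-j}/2)$-net, and round $\beta$ up to a multiple $\beta'$ of $d/4$. Since $\|f'-s_j\|_\infty\le2$,

$$
\|u-\beta'(f'-s_j)\|_\infty\le\beta\|f-f'\|_\infty+2|\beta-\beta'|\le d.
$$

Thus $v=\beta'(f'-s_j)-d$ satisfies $v\le u\le v+2d$. The number $N_j$ of possible $v$ is at most $(10Be^j)^{2d}\lceil4e^j\rceil$, so $\log N_j\le7d\log(eB)+3dj$.

Weights are nonnegative, so $Z_u\ge Z_v$. Writing $w=w_{\rho_u}$, we obtain

$$
\mathrm{KL}(\rho_u\|\rho_v)=\frac{P[(u-v)w]}{\alpha}-\log\frac{Z_u}{Z_v}\le\frac{2d}{\alpha}Pw.
$$

Let $\nu_j$ be the uniform mixture of the $N_j$ measures $\rho_v$. It does not depend on the sample, and $\mathrm{KL}(\rho_u\|\nu_j)\le2d\,Pw/\alpha+\log N_j$.

**Step 3: concentration at the best responses.** Apply Lemma A.2 with $(\nu_j,t_j,2^{-j-2}\delta)$. For all $f$, $u$ and $w$ as in Step 2,

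$$
(P-\hat P)[fw]\le3t_jPw+\frac3{t_jn}\Big(\frac{2d}{\alpha}Pw+23K_j\Big)\le9t_jPw+69\alpha t_j,
$$

where we used $d\le K_j=t_j^2m$. Hence $P[(f-s_j)w]\le\hat P[fw]+\alpha s_j$.

Now let $f=l_\theta-\eta$ and $\beta=1/\lambda\le de^j$. By Lemma A.1, $\rho_u$ attains the maximum defining $G(\theta,\eta+s_j,\lambda)$. Therefore

$$
\begin{aligned}
V(\theta,\eta+s_j)&\le\eta+s_j+\tfrac1\alpha P[(f-s_j)w]+\lambda\big(\gamma-\mathrm{KL}(\rho_u\|\pi)\big)\\
&\le\eta+2s_j+\tfrac1\alpha\hat P[fw]+\lambda\big(\gamma-\mathrm{KL}(\rho_u\|\pi)\big)\\
&\le\hat G(\theta,\eta,\lambda)+2s_j.
\end{aligned} \tag{9}
$$

**Step 4: combining the bounds.** The failure probabilities sum to at most $\delta/2$. Let $\sigma(\lambda)\le1$. If $\gamma\le\psi(\lambda)$, then $\sigma(\lambda)=100t_0$, and the claim follows from Equation 8 and $\hat V\le\hat G$. Otherwise take $j=\lceil\psi(\lambda)/d\rceil$. Then $1/\lambda\le de^j$ and $K_j\le2(K+\psi(\lambda))$, so $s_j\le\sigma(\lambda)\le1$. The claim follows from Equations 9 and 5. $\blacksquare$

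**Lemma A.4 (comparator).** *Let $0<\epsilon\le1/8$ satisfy $\epsilon^2m\ge K+\min\{\gamma,1/((\lambda^*)^2m)\}$. There are non-random $\theta\in\Theta$, $\eta'\in[0,1]$ and $\lambda'>0$ with $\lambda'\ge\lambda^*/4$ such that, with probability at least $1-\delta/2$,*

$$
\hat G(\theta,\eta',\lambda')\le\mathcal L^*(\gamma)+14\epsilon.
$$

*Proof.* **Step 1: a nearly optimal triple with a large multiplier.** For $0<\tau<\min\{1,\gamma/2\}$, choose $(\theta,\eta,\lambda)$, with $\eta\in[0,1]$, that is $\tau^2$-optimal at budget $\gamma-\tau$. This means that

$$
G(\theta,\eta,\lambda)-\lambda\tau\le\mathcal L^*(\gamma-\tau)+\tau^2.
$$

We have $G\ge\mathcal L^*(\gamma)\ge\mathcal L^*(\gamma-\tau)+\lambda^*\tau$ by concavity, so $\lambda\ge\lambda^*-\tau$. Taking $\rho=\pi$ in Equation 3 shows that the left side of the display is at least $\lambda\gamma/2-1/\alpha$. The right side is at most $2$, so $\lambda$ stays bounded as $\tau\to0$. For small $\tau$ we therefore have $\lambda\ge\lambda^*/2$ and $G\le\mathcal L^*(\gamma)+\epsilon/2$.

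If $\epsilon^2m\ge1/((\lambda^*)^2m)$, then $\lambda\ge1/(2\epsilon m)$ already. Otherwise $\epsilon^2m\ge\gamma$, and we increase $\lambda$ by $1/(2\epsilon m)$. By Equation 3, this increases $G$ by at most $\gamma/(2\epsilon m)\le\epsilon/2$. In both cases,

$$
\lambda\ge\max\Big\{\frac{\lambda^*}2,\frac1{2\epsilon m}\Big\},\qquad
0\le G(\theta,\eta,\lambda)\le\mathcal L^*(\gamma)+\epsilon\le2. \tag{10}
$$

**Step 2: a moment of the partition function.** We use the Bernoulli log-Laplace transform, as in Catoni (2007). Set

$$
t=4\epsilon,\qquad \eta'=\frac{\log(1+\eta(e^t-1))}{t},\qquad b=e^{-t\eta'}\,\frac{e^t-1}{t},\qquad \lambda'=b\lambda,\qquad k=t\lambda'm.
$$

Since $t\le1/2$ and $1\le(e^t-1)/t\le1+t$, we have $\eta'\in[0,1]$, $\eta'\le\eta+t$ and $|b-1|\le t$. Equation 10 then gives $\lambda'\ge\lambda^*/4$ and $k\ge1$. For $l,w\in[0,1]$, convexity of the exponential, first in $w$ and then in $l$, yields

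$$
e^{tw(l-\eta')}-1\le w\big(e^{-t\eta'}(1+l(e^t-1))-1\big)=bt\,w(l-\eta).
$$

For a fixed weight $w$, let $Y_w=\exp\big(\hat P[(l_\theta-\eta')w]/(\lambda'\alpha)\big)$. By independence,

$$
(\mathbb EY_w^k)^{1/k}=\big(Pe^{tw(l_\theta-\eta')}\big)^{n/k}\le\exp\Big(\frac{P[(l_\theta-\eta)w]}{\lambda\alpha}\Big).
$$

Let $Z$ be the $\pi$-average of the right side, and let $\hat Z=\mathbb E_{w\sim\pi}Y_w$. Minkowski's integral inequality gives $(\mathbb E\hat Z^k)^{1/k}\le Z$. By Markov's inequality, $\log\hat Z\le\log Z+k^{-1}\log(2/\delta)$ with probability at least $1-\delta/2$. On this event,

$$
\begin{aligned}
\hat G(\theta,\eta',\lambda')=\eta'+b\lambda(\gamma+\log\hat Z)
&\le\eta'+b\big(G(\theta,\eta,\lambda)-\eta\big)+\frac{\log(2/\delta)}{tm}\\
&\le G(\theta,\eta,\lambda)+3t+\frac\epsilon4.
\end{aligned}
$$

The last step uses $|G-\eta|\le2$ and $\log(2/\delta)\le K\le\epsilon^2m$. Equation 10 completes the proof. $\blacksquare$

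**Proof of the theorem.** On the event of Lemma A.3, $V(\hat\theta,\hat\eta)\le\min\{1,\inf U+1/n\}$, where the infimum is over feasible triples. Let $\epsilon=\sqrt{(K+\Gamma(\lambda^*))/m}$. Since $\mathcal L^*(\gamma)\ge0$, the excess risk is at most $1$, and we may assume $\epsilon\le1/200$.

Take the triple from Lemma A.4. Since $\lambda'\ge\lambda^*/4$ and $\log(1+4x)\le4\log(1+x)$, we have $\min\{\gamma,\psi(\lambda')\}\le4\Gamma(\lambda^*)$. So $\sigma(\lambda')\le200\epsilon\le1$, and the triple is feasible. Also $1/n\le\epsilon$. With probability at least $1-\delta$ the events of both lemmas hold, and then

$$
V(\hat\theta,\hat\eta)\le\mathcal L^*(\gamma)+14\epsilon+400\epsilon+\epsilon.\qquad\blacksquare
$$

### A.2 Proof of Theorem 5.2

Let $\epsilon=\sqrt{(K+\Gamma_n)/m}\le1/8$. Lemma A.4 and $\hat V\le\hat G$ give $\hat V(\theta_n,\eta_n)\le\mathcal L^*(\gamma)+15\epsilon$ with probability at least $1-\delta/2$. Since $\sigma_n\le100\epsilon$, it suffices to show that, with probability at least $1-\delta/2$,

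$$
V(\theta,\eta+\sigma_n)\le\hat V(\theta,\eta)+2\sigma_n\quad\text{for all }\theta\in\Theta,\ \eta\in[0,1]. \tag{11}
$$

If $\gamma\le\psi_n$, this is Equation 8. Otherwise put $K'=K+\psi_n$ and $t=\sqrt{K'/m}\le1$, so that $\sigma_n=100t$. By Equation 7, $\mathcal F$ has a $t$-net whose log-size is at most $2d\log(5B)+d\log(m/K')\le4K'$.

For each net point $f'$, choose $\rho_{f'}$ with $\mathrm{KL}(\rho_{f'}\|\pi)\le\gamma$ whose mean $w'$ maximizes $P[(f'-99t)w]$ over $\mathcal W(\gamma)$ to within $\alpha t$. Apply Lemma A.2 to the uniform mixture of the $\rho_{f'}$, with $\delta'=\delta/2$. For every $f\in\mathcal F$ and every such $w'$, it gives $(P-\hat P)[fw']\le3tPw'+57\alpha t$.

If $\|f-f'\|_\infty\le t$ and $w\in\mathcal W(\gamma)$, it follows that

$$
\begin{aligned}
P[(f-100t)w]\le P[(f'-99t)w]&\le P[(f'-99t)w']+\alpha t\\
&\le P[(f-98t)w']+\alpha t\le\hat P[fw']+58\alpha t.
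\end{aligned}
$$

Since $w'\in\mathcal W(\gamma)$, this implies Equation 11. $\blacksquare$

### A.3 Proof of Theorem 5.3

We have

$$
K+\Gamma(\lambda)\le d\log(eB)+\log(1/\delta)+\min\Big\{\gamma,\frac1{\lambda^2m}\Big\}+\min\{\gamma,\psi(\lambda)\}.
$$

For each of the four summands $S$, we construct an instance that forces an excess risk of order $\min\{1,\sqrt{S/m}\}$. The instance for the largest summand proves the theorem.

**Setup.** Fix $N\ge2$ and $\epsilon\in(0,1/2]$. The sample space consists of three atoms $z_0,z_1,z_\varnothing$ and a cube of points $(x,y)\in\{\pm1\}^N\times\{\pm1\}$. The atoms have masses $\alpha/2$, $\alpha/2$ and $1-2\alpha$, and the cube has mass $\alpha$. The distribution $P_0$ is uniform on the cube. For $1\le j\le N$, the distribution $P_j$ has density $1-\epsilon x_jy$ with respect to $P_0$ on the cube. We take $\mathcal P=\{P_0,\dots,P_N\}$. Conditionally on the half-cube $\{x_k=1\}$, direct computation gives, for $0\le j\le N$,

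$$
P_j[y\mid x_k=1]=-\epsilon\mathbb 1_{k=j},\qquad
P_j[x_i\mid x_k=1]=\mathbb 1_{i=k},\qquad
P_j[x_iy\mid x_k=1]=-\epsilon\mathbb 1_{i=j}. \tag{12}
$$

For $k\le N$ and $b\in\{0,1\}$, let $w_{k,b}$ be the indicator of $\{x_k=1\}\cup\{z_b\}$. Each such group has probability $\alpha$ under every $P_j$. So Assumption 3.1 holds and $V$ does not depend on $\eta$. Under the prior, $k$ is uniform and $b$ is an independent Bernoulli variable with mean $p=e^{-A}$, where $A=2\gamma+2$.

The loss is $0$ at $z_0$ and $z_\varnothing$, and $2\lambda A\le1$ at $z_1$. On the cube it is $\frac12+2\xi_\theta(x,y)$. In each case below, $|\xi_\theta|\le1/4$ and $\xi_\theta$ is $(L/2)$-Lipschitz in $\theta$, so the loss is admissible. The risk of the group $(k,b)$ is $\frac14+\lambda Ab+P[\xi_\theta\mid x_k=1]$.

**The price is at least $\lambda$.** The Bernoulli divergence satisfies $\mathrm{kl}(q\|p)\ge qA-\log2$, which exceeds $\gamma$ at $q=1/2$. So for $g\in[0,\gamma]$ there is a unique $q(g)\in[p,1/2)$ with $\mathrm{kl}(q(g)\|p)=g$. The derivative of $\mathrm{kl}(\cdot\|p)$ on $[p,1/2]$ is at most $A$, and hence $g\le Aq(g)\le g+\log2$. Let $T(g)=\lambda Aq(g)$. The derivative bound and the last inequalities give

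$$
\lambda(g'-g)\le T(g')-T(g)\le\lambda(g'-g+1)\qquad(0\le g\le g'\le\gamma). \tag{13}
$$

For a distribution $\mu$ on $\{1,\dots,N\}$, let $\kappa(\mu)\le\log N$ be its KL divergence from uniform. The divergence of $\rho$ from the product prior is at least the sum of the divergences of its two marginals, with equality for product $\rho$. The risk depends only on these marginals. So the worst-case risk at budget $g\le\gamma$ is

$$
V_g(\theta)=\frac14+\max_{\mu:\,\kappa(\mu)\le g}\Big\{\sum_k\mu_kP[\xi_\theta\mid x_k=1]+T(g-\kappa(\mu))\Big\}. \tag{14}
$$

By Equation 13, $V_\gamma(\theta)\ge V_g(\theta)+\lambda(\gamma-g)$ for all $\theta$. Hence $\lambda^*\ge\lambda$ for every $P\in\mathcal P$ and every choice of $\xi$. From now on we write $V=V_\gamma$ and $\bar V=\frac14+T(\gamma)$.

**Bump functions.** For $a\in(0,1]$, let $r=a/(4L)$. By comparing volumes, $\Theta$ contains at least $(D/2r)^d=(2B/a)^d$ points $\theta_i$ at mutual distance at least $2r$. Let $\phi_i(\theta)=(1-\|\theta-\theta_i\|/r)_+$. At most one $\phi_i$ is nonzero at any point, and the triangle inequality gives

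$$
\sum_i|\phi_i(\theta)-\phi_i(\theta')|\le\frac{4L}{a}\|\theta-\theta'\|.
$$

**Lemma A.5 (testing).** *The following statements hold for events that depend on the sample and on independent randomness.*

*(a) If $m\epsilon^2\le\frac12\log N$ and $E_1,\dots,E_N$ are disjoint, then $P_j^n(E_j^c)>1/8$ for some $j\ge1$.*

*(b) If $m\epsilon^2\le\frac12\log N$, then every event $E$ has $P_0^n(E^c)\ge3/8$ or $P_j^n(E)\ge3/8$ for some $j\ge1$.*

*(c) If $m\epsilon^2\le\frac1{16}\log(1/\delta)$ and $E_1,E_2$ are disjoint, then $P_j^n(E_j^c)>\delta$ for some $j\in\{1,2\}$.*

*Proof.* For $j,k\ge1$, the likelihood ratios $\Lambda_j=dP_j^n/dP_0^n$ satisfy $P_0^n[\Lambda_j\Lambda_k]=(1+\alpha\epsilon^2\mathbb 1_{j=k})^n$. In (a) and (b), this gives $P_0^n[\Lambda_j^2]\le\sqrt N$.

For (a), two applications of Cauchy–Schwarz give

$$
\frac1N\sum_jP_j^n(E_j)\le\frac{N^{1/4}}{N}\sum_j\sqrt{P_0^n(E_j)}\le N^{-1/4}<\frac78.
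$$

For (b), the mixture $N^{-1}\sum_{j\ge1}P_j^n$ has $\chi^2$-divergence at most $(\sqrt N-1)/N\le1/4$ from $P_0^n$. Its total variation distance from $P_0^n$ is therefore at most $1/4$, which implies the claim.

For (c), we have $\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le4\alpha\epsilon^2$. The Bretagnolle–Huber inequality states that $Q(E^c)+Q'(E)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ (Tsybakov, 2009). So one of the two error probabilities is at least $\delta^{1/4}/4$, which exceeds $\delta$ because $\delta\le1/8$. $\blacksquare$

**Case 1: the term $d\log(eB)$.** Take $a=1$, $N=\lceil(2B)^d\rceil$, $\epsilon=\min\{\frac12,\sqrt{\log N/(2m)}\}$ and

$$
\xi_\theta=\frac1{16}\sum_{i\le N}\phi_i(\theta)x_iy.
$$

Under $P_j$ with $j\ge1$, Equations 12 and 14 give $V(\theta)=\bar V-\epsilon\phi_j(\theta)/16$. So the excess risk is $\epsilon/16$ outside the event $E_j=\{\phi_j(\hat\theta)>0\}$. These events are disjoint, and Lemma A.5(a) applies. The claim follows because $\log N\ge(\log2)\,d\log(eB)$.

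**Case 2: the term $\log(1/\delta)$.** Use the same loss with $N=2$ and $\epsilon=\min\{\frac12,\frac14\sqrt{\log(1/\delta)/m}\}$, and apply Lemma A.5(c).

In the remaining cases we choose a number $H$ with $2\le H\le\min\{\gamma,m\}$, and set

$$
N=\lfloor e^H\rfloor\ge7,\qquad\epsilon=\tfrac12\sqrt{H/m}.
$$

Then $m\epsilon^2\le\frac12\log N$, and every $\mu$ is feasible in Equation 14 at $g=\gamma$. By Equation 13, the cost of concentrating $\mu$ on one index is

$$
T(\gamma)-T(\gamma-\log N)\le2\lambda H. \tag{15}
$$

**Case 3: the term $\min\{\gamma,1/(\lambda^2m)\}$.** Let $H=\min\{\gamma,m,2^{-18}/(\lambda^2m)\}$. We need a lower bound of order $\sqrt{H/m}$. If $H<2$, Case 1 provides it, so assume $H\ge2$. Then $2\lambda H=4\epsilon\lambda\sqrt{Hm}\le\epsilon/128$. Take $a=1$ and

$$
\xi_\theta=-\frac1{16}\phi_1(\theta)\Big(y+\frac\epsilon2\Big),\qquad E=\{\phi_1(\hat\theta)\ge1/2\}.
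$$

Under $P_0$, we have $V(\theta)=\bar V-\epsilon\phi_1(\theta)/32$. So the excess risk is at least $\epsilon/64$ on $E^c$.

Under $P_j$ with $j\ge1$, we have $\mathcal L^*(\gamma)\le V(\theta_2)=\bar V$. Concentrating $\mu$ on $j$ and using Equation 15 gives $V(\theta)\ge\bar V+\epsilon\phi_1(\theta)/32-2\lambda H$. So the excess risk is at least $\epsilon/128$ on $E$. Lemma A.5(b) gives the claim.

**Case 4: the term $\min\{\gamma,\psi(\lambda)\}$.** Let $H=\min\{\gamma,m,\psi(\lambda)/4\}$. Again we need a lower bound of order $\sqrt{H/m}$. Case 1 provides it if $H<2d$, and Case 3 provides it if $H<1/(\lambda^2m)$. So assume that $H\ge\max\{2d,1/(\lambda^2m)\}$, which implies $\lambda>0$.

Let $a=128\lambda H$ and $u=H/d\ge2$. The definition of $\psi$ gives

$$
128ue^u\le e^{4u}-1\le\frac1{\lambda d},
$$

so $ae^u\le1$. Thus $a\le1$ and $N\le a^{-d}$, and there are $N$ bumps at this scale. Also $\epsilon\le\lambda H/2\le a/2$. Define

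$$
J_\theta(\mu)=\frac a{16}\sum_{k\le N}\mu_k\phi_k(\theta)+T(\gamma-\kappa(\mu))-T(\gamma),\qquad v(\theta)=\max_\mu J_\theta(\mu),
$$

$$
\xi_\theta=\frac a{16}\sum_{i\le N}\phi_i(\theta)x_i+\frac y{16}-v(\theta).
$$

The function $v$ takes values in $[0,a/16]$. Both $v$ and the first term of $\xi_\theta$ are $(L/4)$-Lipschitz, so the loss is admissible. The first term makes $i$ the worst index for $\theta_i$, and subtracting $v$ makes all parameters equally good under $P_0$. Under $P_j$ with $j\ge1$, Equations 12 and 14 give

$$
V(\theta)=\bar V-v(\theta)+\max_\mu\Big\{J_\theta(\mu)-\frac{\epsilon\mu_j}{16}\Big\}. \tag{16}
$$

First suppose that $\phi_j(\theta)=0$. Take a maximizer of $J_\theta$ and average its entries over the indices $k$ with $\phi_k(\theta)=0$, of which there are at least $N-1$. This preserves the linear term and does not increase $\kappa$. The result is a maximizer with $\mu_j\le1/(N-1)\le1/4$. Hence $V(\theta)\ge\bar V-\epsilon/64$.

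Next let $\theta=\theta_j$, and let $\mu$ attain the maximum in Equation 16. Comparing $\mu$ with the point mass at $j$ and using Equation 15, we get

$$
\frac{a-\epsilon}{16}(1-\mu_j)\le2\lambda H=\frac a{64}.
$$

Since $\epsilon\le a/2$, this forces $\mu_j\ge1/2$. As $J_{\theta_j}(\mu)\le v(\theta_j)$, we conclude that $V(\theta_j)\le\bar V-\epsilon/32$.

Under $P_j$, the excess risk is therefore at least $\epsilon/64$ outside the event $E_j=\{\phi_j(\hat\theta)>0\}$. These events are disjoint, so Lemma A.5(a) gives the claim. This completes the proof of Theorem 5.3. $\blacksquare$
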